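# THE TOPOLOGY OF PAKKT REGULAR FEASIBLE SETS WITH ADDITIONAL ABSTRACT SET CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAKKT regular condition is one of the weakest constraint qualifications under which augmented Lagrangian methods are known to reach Karush–Kuhn–Tucker (KKT) points. We prove that it also restricts the topology of the feasible set. Suppose that the constraints are continuously differentiable, that the condition holds at every feasible point, and that the abstract set is *continuously regular*, a property which we introduce and which closed convex sets and closed $C^1$ submanifolds enjoy. Then the feasible set is a Euclidean neighborhood retract. No error bound or algebraic structure is assumed. The result remains true under the weakest constraint qualification for the quadratic penalty method, and it is false under Abadie's condition. We also show that, among closed regular sets, the continuously regular ones are exactly the abstract sets over which the deformation theorem of Morse theory holds for PAKKT regular problems. When the feasible set is also compact, we obtain the Lusternik–Schnirelmann bound on the number of KKT points and, if the Euler characteristic is nonzero, an existence theorem for variational inequalities.

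## 1. Introduction

Every closed subset of $\mathbb R^n$ is the zero set of a smooth function. Any geometric structure of a general smooth feasible set must therefore come from a constraint qualification. We study this structure for the problem

$$
\text{Minimize } f(x)\quad\text{s. t. } h(x)=0,\quad g(x)\le 0,\quad x\in X, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^1$ and $X$ is closed and regular. The feasible set is denoted by $\Omega$.

For $X=\mathbb R^n$, the Mangasarian–Fromovitz condition (MFCQ) makes $\Omega$ a topological manifold with boundary [12], and the classical Morse theory of KKT points [15] rests on conditions at least this strong. Convergence theory has since moved to much weaker ones, such as AKKT regularity [3] and PAKKT regularity [1]; see also [2, 16]. Fazzio, Sánchez and Schuverdt [10] extended these two conditions to (1.1). While showing that PAKKT regularity implies Abadie's condition, they proved that it makes $\Omega$ itself regular [10, proof of Theorem 4.7]. Thus a condition designed for an algorithm says something about the set alone. Regularity, however, is compatible with very bad topology (Example 4.7).

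Topological results beyond MFCQ are available for sets of positive reach [11], for sets with a retraction whose displacement is bounded by a multiple of the distance [4], and for sublevel sets at weakly regular values [19]. In these works the retraction is either assumed or obtained from a lower bound on the slope of a defining function. PAKKT regularity provides no such bound, and retractions with that displacement estimate may not exist (Example 4.9). The metric critical point theory of [5, 7, 8] applies to general closed sets, but its critical points need not be KKT points, and its multiplicity theorems assume a form of local contractibility.

Our aim is to show that the weak constraint qualifications nevertheless support the global theory. First, we define continuously regular sets and prove that each of them is a Euclidean neighborhood retract (Theorem 3.5). This is the main step.

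Secondly, we prove that if $X$ is continuously regular and every feasible point is PAKKT regular, then $\Omega$ is continuously regular, and hence a neighborhood retract (Theorem 4.5). It is even enough that all feasible limits of the quadratic penalty method be KKT points, for every objective function.

Finally, we determine the abstract sets for which the deformation theorem holds. A closed regular set $X$ has this property for all PAKKT regular problems if and only if it is continuously regular (Theorem 5.1). The class contains the positive semidefinite cone and the matrix manifolds singled out in [10], but not every regular set.

Section 2 collects the definitions and the topological results that we quote. Section 3 treats continuously regular sets. Section 4 relates them to constraint qualifications and gives the limiting examples. Section 5 deals with critical point theory, and Section 6 contains our conclusions.

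**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B(x,r)$ for the closed ball, $v_+$ for the componentwise positive part, and $C^\circ$ for the polar of a cone $C$. Outer limits of sets are denoted by $\limsup$. The index set of the inequalities active at $x$ is $I_g(x)$.

## 2. Preliminaries and definitions

A set $S\subset\mathbb R^n$ is *locally closed* if each $x\in S$ has an $r>0$ for which $S\cap B(x,r)$ is compact. The tangent cone $T_S(x)$ consists of the limits of $(y^k-x)/t_k$ with $y^k\in S$ and $t_k\downarrow0$. The limiting normal cone is $N_S(x)=\limsup_{S\ni y\to x}T_S(y)^\circ$.

**Definition 2.1.** A locally closed set $S$ is *regular* at $x$ if $N_S(x)=T_S(x)^\circ$. It is *regular* if this holds at all its points.

By [20, Corollaries 6.29 and 6.30], regularity at $x$ implies $T_S(x)=N_S(x)^\circ$, and it is equivalent to each of the following properties:

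- **(R1)** for every $d\in T_S(x)$, $\operatorname{dist}(d,T_S(y))\to0$ as $y\to x$ in $S$;
- **(R2)** for every $d\in T_S(x)$, $\operatorname{dist}(y+td,S)/t\to0$ as $y\to x$ in $S$ and $t\downarrow0$.

**Assumption A.** The abstract set $X$ is always closed and regular.

For $x\in\Omega$, put

$$
K_\Omega(x)=\Big\{\sum_{i}\lambda_i\nabla h_i(x)+\sum_{j\in I_g(x)}\mu_j\nabla g_j(x)+\omega:\ \lambda\in\mathbb R^m,\ \mu\ge0,\ \omega\in N_X(x)\Big\}.
$$

The point $x$ is a *KKT point* if $-\nabla f(x)\in K_\Omega(x)$. The polar $K_\Omega(x)^\circ$ is the linearized cone. *Abadie's condition* requires that it equal $T_\Omega(x)$ and that $K_\Omega(x)$ be closed.

**Definition 2.2** (see [10]). Given $x^*\in\Omega$, $x,\tilde x\in X$ and $\alpha,\beta>0$, let $K^+_\Omega(x,\tilde x,\alpha,\beta)$ be the set of vectors

$$\sum_i\lambda_i\nabla h_i(x)+\sum_j\mu_j\nabla g_j(x)+\omega$$

with $\omega\in N_X(\tilde x)$, $\mu\ge0$, $\mu_j=0$ for $j\notin I_g(x^*)$, and

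$$
\lambda_ih_i(x)\ge\alpha\ \text{ if } |\lambda_i|>\beta\|(1,\lambda,\mu)\|_\infty,\qquad
\mu_jg_j(x)\ge\alpha\ \text{ if } \mu_j>\beta\|(1,\lambda,\mu)\|_\infty. \tag{2.1}
$$

The point $x^*$ is *PAKKT regular* if the outer limit of these sets, as $x,\tilde x\to x^*$ and $\alpha,\beta\downarrow0$, lies in $K_\Omega(x^*)$. It is *AKKT regular* if the same holds with (2.1) omitted.

AKKT regularity and quasi-normality each imply PAKKT regularity [10, Theorems 4.8 and 4.4]. When there are no equalities, we say that *MFCQ* holds at $x$ if some $d\in T_X(x)$ satisfies $\langle\nabla g_j(x),d\rangle<0$ for all $j\in I_g(x)$. This implies quasi-normality, and by (R1) it persists at nearby feasible points.

**Definition 2.3.** A set $S\subset\mathbb R^n$ is a *Euclidean neighborhood retract* (ENR) if there is a continuous map from an open neighborhood of $S$ onto $S$ that fixes every point of $S$.

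For locally closed sets, this is the same as being an absolute neighborhood retract. The property is local, passes to open subsets, and implies local contractibility [9, Section IV.8], [14]. A compact ENR satisfies the Lefschetz fixed point theorem [9] and has the homotopy type of a finite polyhedron [21]. We shall need special cases of two classical theorems.

**Proposition 2.4** (Hanner [13, Theorem 7.2]). *Let $V\subset\mathbb R^n$ be locally closed and let $V_0\subset V$ be an ENR. If a homotopy $V\times[0,1]\to V$ starts at the identity and maps $V\times(0,1]$ into $V_0$, then $V$ is an ENR.*

**Proposition 2.5** (Michael [18, Theorem 1.2]). *Let $Y\subset\mathbb R^n$ be open, let $U$ be completely metrizable, and let $\varphi$ be a lower semicontinuous map from $Y$ to the nonempty closed subsets of $U$. Suppose that every neighborhood $V$ of a point of $U$ contains a neighborhood $V'$ of that point such that each nonempty $\varphi(y)\cap V'$ contracts to a point within $\varphi(y)\cap V$. Then every continuous selection of $\varphi$ on a relatively closed subset of $Y$ extends to a continuous selection on a neighborhood of that subset.*

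**Remark 2.6.** Two elementary facts will be used repeatedly.

(a) If $S\cap B(x,2R)$ is compact, $y^k\in B(x,R)$ and $\operatorname{dist}(y^k,S)\to0$, then all limit points of $\{y^k\}$ lie in $S$.

(b) If $q$ is a neighborhood retraction onto $S$, $Z\subset S$ is compact and $\kappa>0$, then $q(y)$ is defined and $\|q(y)-y\|<\kappa$ whenever $\operatorname{dist}(y,Z)$ is small enough.

## 3. Continuously regular sets

Property (R2) says that a step close to $td$ can be taken from every nearby point of $S$. We ask that this step depend continuously on the point. As in sequential optimality conditions, feasibility is required only up to an arbitrarily small error.

**Definition 3.1.** Let $S$ be locally closed and $x\in S$. We write $d\in C_S(x)$ if for every $\varepsilon>0$ there is $\delta>0$ with the following property. For all $t\in(0,\delta]$ and $\eta>0$, there is a continuous map $w:S\cap B(x,\delta)\to B(d,\varepsilon)$ such that

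$$
\operatorname{dist}(y+tw(y),S)<\eta\qquad\text{for all } y\in S\cap B(x,\delta).
$$

We call $S$ *continuously regular* if $T_S(x)\subset C_S(x)$ for all $x\in S$.

The cone $C_S(x)$ is an approximate version of the tangent cone of Campa and Degiovanni [5], who require exact feasibility and continuity in $(y,t)$.

The number $\delta$ may always be decreased, and $C_S(x)$ depends only on the part of $S$ near $x$. Hence relatively open subsets of continuously regular sets are continuously regular. Letting $\eta\downarrow0$ gives $\operatorname{dist}(y+td,S)\le\varepsilon t$, so continuously regular sets are regular.

**Proposition 3.2.** *Let $S$ be regular. Suppose that each point of $S$ has a neighborhood $V$ in $\mathbb R^n$, a constant $L$ and a continuous map $q:V\to S$ with*

$$\|q(z)-z\|\le L\operatorname{dist}(z,S)\qquad(z\in V). \tag{3.1}$$

*Then $S$ is continuously regular. This applies to closed convex sets, prox-regular sets and $C^1$ submanifolds.*

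*Proof.* Take $w(y)=(q(y+td)-y)/t$ and use (R2). For convex and prox-regular sets, $q$ is the nearest point map. A $C^1$ submanifold is locally a graph, and $q$ is the vertical projection onto that graph. $\square$

We call $\gamma:[0,t]\to\mathbb R^n$ a *$(d,\varepsilon)$-path of duration $t$* if

$$\|\gamma(s')-\gamma(s)-(s'-s)d\|\le\varepsilon|s'-s|\qquad\text{for all } s,s'.$$

Such paths are $(\|d\|+\varepsilon)$-Lipschitz. The class is closed under concatenation and uniform limits.

**Lemma 3.3.** *Let $d\in C_S(x)$ and $\varepsilon>0$. The following hold for every sufficiently small $r>0$.*

(a) *For each $\eta>0$ there are $\eta'>0$ and a continuous map $H:\mathbb R^n\times[0,r]\to\mathbb R^n$ such that $H(y,\cdot)$ is a $(d,\varepsilon)$-path starting at $y$. If $y\in B(x,r)$ and $\operatorname{dist}(y,S)<\eta'$, this path stays at distance less than $\eta$ from $S$.*

(b) *Put $a_k=2^{-k}r$ for $k\ge0$. For each sequence $\eta_k>0$ there is a continuous map $G:(S\cap B(x,r))\times[0,r]\to\mathbb R^n$ with $G(y,0)=y$ and the following property. For $t\in[a_{k+1},a_k]$, the point $G(y,t)$ is the end of a $(d,\varepsilon)$-path of duration $t$ that starts at $y$ and stays at distance less than $\eta_k$ from $S$.*

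*Proof.* Take $\delta$ from Definition 3.1, with $S\cap B(x,\delta)$ compact. Put $M=\|d\|+\varepsilon$ and $r_0=\delta/(2+2M)$.

(a) It suffices to treat $r=r_0$. Choose $N$ so that $s=r_0/N$ satisfies $sM<\eta/2$. Starting from $\zeta_N=\eta/2$, we choose maps $w_j$ and tolerances $\zeta_j$ backwards, for $j=N-1,\dots,0$.

Let $w_j$ be given by Definition 3.1 for the step $s$ and the tolerance $\zeta_{j+1}$. Extend it to a continuous map $\mathbb R^n\to B(d,\varepsilon)$ by Tietze's theorem. By Remark 2.6(a), there is $\zeta_j\in(0,\eta/2]$ such that

$$
y\in B(x,\delta/2),\quad \operatorname{dist}(y,S)<\zeta_j\quad\Longrightarrow\quad \operatorname{dist}(y+sw_j(y),S)<\zeta_{j+1}.
$$

Define $y^0=y$ and $y^{j+1}=y^j+sw_j(y^j)$. Let $H(y,\cdot)$ be the polygon that passes through $y^j$ at time $js$, and put $\eta'=\zeta_0$. If $y\in B(x,r_0)$, all vertices lie in $B(x,\delta/2)$. If also $\operatorname{dist}(y,S)<\eta'$, induction gives $\operatorname{dist}(y^j,S)<\zeta_j\le\eta/2$. Each edge is shorter than $\eta/2$, which proves (a).

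(b) Let $r\le r_0/(1+M)$. Apply (a) repeatedly with radius $r_0$ to obtain maps $H_k$ and thresholds $\eta_k'\le\eta_k$. The tolerance used for $H_0$ is $\eta_0$, and the one used for $H_{k+1}$ is $\min\{\eta_{k+1},\eta'_k\}$. Define

$$
G(y,t)=H_k\big(H_{k+1}(y,a_k-t),\,2t-a_k\big),\qquad t\in[a_{k+1},a_k].
$$

The first leg stays in $B(x,r_0)$ and at distance less than $\eta_k'$ from $S$. The second leg therefore stays at distance less than $\eta_k$. The two durations add up to $t$. At $t=a_{k+1}$, both adjacent formulas give $H_{k+1}(y,a_{k+1})$. Continuity at $t=0$ follows from $\|G(y,t)-y\|\le Mt$. $\square$

The next lemma makes an induction on the dimension possible.

**Lemma 3.4.** *Let $U\subset\mathbb R^n$ be continuously regular. Let $\ell$ be a linear functional of norm one that takes both positive and negative values on $T_U(z)$, for every $z\in U$. Put $U_c=U\cap\ell^{-1}(c)$.*

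(a) *Each $U_c$ is continuously regular as a subset of the hyperplane $\ell^{-1}(c)$.*

(b) *If every $U_c$ is an ENR, then $U$ is an ENR.*

*Proof.* Fix $z\in U$ and put $c_0=\ell(z)$. We first construct maps that move points between levels.

Choose $e_\pm\in T_U(z)$ with $\ell(e_\pm)=\pm2$, and let $M=1+\max\|e_\pm\|$. Let $H_\pm$ be given by Lemma 3.3(a) for $e_\pm$ and $\varepsilon=1$, with a common radius $2r$. We take $r$ so small that $U\cap B(z,2R)$ is compact, where $R=(1+2M)r$.

The functional $\ell$ increases along $H_+(y,\cdot)$ and decreases along $H_-(y,\cdot)$, in both cases at rate at least one. For $y\in B(z,r)$ and $|c-c_0|\le r$, the appropriate path therefore meets the level $c$ at a unique time, which is at most $|c-\ell(y)|$. By uniqueness, this time is continuous in $(y,c)$. Call the meeting point $\Theta(y,c)$.

Thus, with $r$ and $M$ fixed, for each $\eta>0$ we have $\eta'>0$ and a continuous map $\Theta$ into $B(z,R)$ such that

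$$
\ell(\Theta(y,c))=c,\qquad \|\Theta(y,c)-y\|\le M|c-\ell(y)|, \tag{3.2}
$$

$$
\operatorname{dist}(y,U)<\eta'\ \Longrightarrow\ \operatorname{dist}(\Theta(y,c),U)<\eta. \tag{3.3}
$$

Remark 2.6(a) now has two consequences. Taking $y=z$ and letting $\eta\downarrow0$, we see that $U_c$ meets $B(z,M|c-c_0|)$. Since $z$ is arbitrary, $\ell|_U$ is an open map. Moreover, for one prescribed level $c$, a smaller tolerance in (3.3) ensures in addition that

$$
\operatorname{dist}(y,U)<\eta'\ \Longrightarrow\ \operatorname{dist}(\Theta(y,c),U_c)<\eta. \tag{3.4}
$$

(a) Let $d\in T_{U_{c_0}}(z)$, so that $d\in C_U(z)$ and $\ell(d)=0$. Given $\varepsilon$, take $\delta\le r/(1+\|d\|+\varepsilon)$ as in Definition 3.1 for $U$. Given $t\le\delta$ and $\eta$, choose $\Theta$ and $\eta'$ satisfying (3.4) at the level $c_0$. Then choose $w$ with tolerance $\eta'$. For $y\in U_{c_0}\cap B(z,\delta)$, define

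$$\tilde w(y)=\frac{\Theta(y+tw(y),c_0)-y}{t}.$$

Since $|\ell(y+tw(y))-c_0|\le\varepsilon t$, (3.2) gives $\|\tilde w(y)-d\|\le(1+M)\varepsilon$. We also have $\ell(\tilde w(y))=0$ and $\operatorname{dist}(y+t\tilde w(y),U_{c_0})<\eta$. This proves (a).

(b) We show that the slices are locally contractible near $z$, uniformly in the level. Let $0<\sigma\le r$. Choose $\sigma'\in(0,\sigma]$ such that $U_{c_0}\cap B(z,\sigma')$ contracts within $U_{c_0}\cap B(z,\sigma)$, and put $\varrho=\sigma'/(M+2)$. We claim that every nonempty set $A=U_c\cap B(z,\varrho)$ contracts within $U_c\cap B(z,3\sigma)$.

Fix such a level $c$, so that $|c-c_0|\le\varrho$. Let $q_c$ and $q_0$ be neighborhood retractions onto $U_c$ and $U_{c_0}$. Using (3.3), (3.4) and Remark 2.6(b), we make two choices in the following order.

1. Choose $\Theta_2$ and $\eta'$ so that $q_c$ is defined at $\Theta_2(y,c)$, and moves it by less than $\sigma$, whenever $y\in B(z,r)$ and $\operatorname{dist}(y,U)<\eta'$.
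2. Choose $\Theta_1$ so that, for $y\in A$, all points $\Theta_1(y,c')$ are at distance less than $\eta'$ from $U$, and $q_0$ is defined at $\Theta_1(y,c_0)$ and moves it by less than $\min\{\eta',\varrho\}$.

We contract $A$ in $\mathbb R^n$ in three stages. First follow $\Theta_1(y,c')$ as $c'$ runs from $c$ to $c_0$. Next follow the segment to $q_0(\Theta_1(y,c_0))$. These two stages take place in $B(z,\sigma')$. Finally apply the contraction within $U_{c_0}\cap B(z,\sigma)$.

The whole homotopy stays in $B(z,\sigma)$, at distance less than $\eta'$ from $U$, and between the levels $c$ and $c_0$. We may therefore compose it with $y\mapsto q_c(\Theta_2(y,c))$. This map fixes $A$, takes values in $U_c$, and moves the points of the homotopy by at most $M\varrho+\sigma\le2\sigma$. The claim follows. Although $\Theta_1$ and $\Theta_2$ depend on $c$, the radius $\varrho$ does not.

Since $U$ is locally closed and $\ell(U)$ is open, $U$ is a relatively closed subset of some open set $Y\subset\ell^{-1}(\ell(U))$. In particular, $U$ is completely metrizable. The map $\varphi(y)=U_{\ell(y)}$ is lower semicontinuous on $Y$ because $\ell|_U$ is open. By the claim, Proposition 2.5 applies. The identity of $U$ is a selection of $\varphi$ on $U$, and its extension is a neighborhood retraction. $\square$

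**Theorem 3.5.** *Every continuously regular set $S\subset\mathbb R^n$ is an ENR. Moreover, for all $x\in S$, $d\in T_S(x)$ and $\varepsilon>0$, there are $r>0$ and a continuous map $D:(S\cap B(x,r))\times[0,r]\to S$ with*

$$\|D(y,t)-y-td\|\le\varepsilon t. \tag{3.5}$$

*Proof.* We prove the first statement by induction on $n$, the case $n=0$ being trivial. It is enough to find an ENR neighborhood in $S$ of a given point $x$. If $T_S(x)=\{0\}$, then $x$ is isolated. Otherwise, take a unit vector $d\in T_S(x)$, put $\ell=\langle d,\cdot\rangle$, and let

$$U=\{z\in S:\ \ell\text{ takes both signs on }T_S(z)\}.$$

By (R1), $U$ is open in $S$, and so it is continuously regular. Lemma 3.4 and the induction hypothesis show that $U$ is an ENR. Let $q$ be a neighborhood retraction onto $U$. We shall push a neighborhood of $x$ into $U$ instantly.

Choose $R>0$ so that $S\cap B(x,2R)$ is compact and, by (R1), so that $\ell$ takes a positive value on $T_S(z)$ for every $z\in S\cap B(x,R)$. Take $r\le R/3$ and $a_k$ as in Lemma 3.3(b), with $\varepsilon=1/2$. Let $Z_k$ be the set of end points of the $(d,1/2)$-paths of duration $a_{k+1}$ that are contained in $S\cap B(x,R)$. This set is compact by the Arzelà–Ascoli theorem.

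We have $Z_k\subset U$. Indeed, if $z=\gamma(a_{k+1})$ is such an end point, the quotients $(\gamma(a_{k+1}-s)-z)/s$ lie in $B(-d,1/2)$. As $s\downarrow0$, they accumulate at a vector of $T_S(z)$ on which $\ell$ is negative.

Now fix $k$, and consider any sequence of $(d,1/2)$-paths in $B(x,R)$, of duration at least $a_{k+1}$, whose maximal distance to $S$ tends to zero. Apply Arzelà–Ascoli and Remark 2.6(a) to their final pieces of duration $a_{k+1}$. It follows that all limit points of their end points lie in $Z_k$.

By Remark 2.6(b), we can therefore choose the numbers $\eta_k$ in Lemma 3.3(b) so that, for $t\in[a_{k+1},a_k]$, the retraction $q$ is defined at $G(y,t)$ and moves it by at most $a_{k+1}$. Put $D_0(y,t)=q(G(y,t))$ for $t>0$, and $D_0(y,0)=y$. Then $\|D_0(y,t)-y\|\le3t$, so $D_0$ is continuous.

Let $V=\{y\in S:\|y-x\|<r\}$. The homotopy

$$(y,\tau)\longmapsto D_0\big(y,\ \tau(r-\|y-x\|)/4\big)$$

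stays in $V$, starts at the identity, and takes values in the ENR $V\cap U$ for $\tau>0$. By Proposition 2.4, $V$ is an ENR. This completes the induction.

For the second statement, let $q$ now be a neighborhood retraction onto $S$. Apply Lemma 3.3(b) with $\varepsilon/2$ and a small $r$. Choose $\eta_k$ so that $q$ is defined at $G(y,t)$ and moves it by at most $\varepsilon a_{k+1}/2$ for $t\in[a_{k+1},a_k]$. Then $D=q\circ G$ satisfies (3.5). $\square$

In particular, $S$ is continuously regular exactly when all its tangent vectors are tangent in the sense of [5]. The local deformations can be composed by means of a partition of unity, as in [7, 8].

**Lemma 3.6.** *Let $S$ be continuously regular and let $Q\subset S$ be compact. Let $O\subset\mathbb R^n\times\mathbb R^n$ be open, and suppose that for each $y\in Q$ the section $O(y)=\{w:(y,w)\in O\}$ is convex and meets $T_S(y)$. Then there are $s_0,M>0$ and a continuous map $E:Q\times[0,s_0]\to S$ with*

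$$E(y,s)\in y+sO(y),\qquad\|E(y,s)-y\|\le Ms.$$

*Proof.* By compactness, there are finitely many points $y^i\in Q$, vectors $d^i\in T_S(y^i)$ and numbers $\varepsilon_i,r_i>0$ such that:

- the interiors of the balls $B(y^i,r_i)$ cover $Q$;
- $B(y^i,r_i)\times B(d^i,\varepsilon_i)\subset O$;
- a map $D_i$ satisfying (3.5) for $d^i$ and $\varepsilon_i$ is defined on $(S\cap B(y^i,2r_i))\times[0,2r_i]$.

Let $\{\theta_i\}$ be a subordinate partition of unity on $Q$. Put $M=\max_i(\|d^i\|+\varepsilon_i)$ and $s_0=\min_i r_i/(1+M)$. Starting from $E_0(y,s)=y$, define

$$E_i(y,s)=D_i\big(E_{i-1}(y,s),\theta_i(y)s\big)\quad\text{if } y\in B(y^i,r_i),$$

and $E_i(y,s)=E_{i-1}(y,s)$ if $\theta_i(y)=0$.

The accumulated displacement never exceeds $Ms\le r_i$, so these maps are well defined. They are continuous because the two formulas agree on the overlap of two closed sets. The $i$-th increment lies in $\theta_i(y)sO(y)$. By convexity, the last map has the required properties. $\square$

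## 4. Relation between the PAKKT regular condition and continuous regularity

For a $C^1$ function $P:\mathbb R^n\to\mathbb R_+$ and a point $x\in X$ with $P(x)=0$, define

$$N^P(x)=\limsup_{X\ni y\to x}\big(\mathbb R_+\nabla P(y)+N_X(y)\big).$$

Unless stated otherwise, $P=\frac12(\|h\|^2+\|g_+\|^2)$.

**Definition 4.1.** A point $x\in\Omega$ is *penalty regular* if $N^P(x)\subset K_\Omega(x)$.

The idea of reading a constraint qualification off the algorithm itself comes from [2]. The next proposition uses only standard penalty arguments; compare [10, Theorem 3.3 and Lemma 4.6].

**Proposition 4.2.** *Let $x\in\Omega$.*

(a) *We have $K_\Omega(x)\subset T_\Omega(x)^\circ\subset N^P(x)$. Hence these cones coincide if $x$ is penalty regular.*

(b) *If $x$ is PAKKT regular, then it is penalty regular.*

(c) *We have $-\nabla f(x)\in N^P(x)$ if and only if there are $y^k\to x$ in $X$ and $\rho_k\to\infty$ with*

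$$\operatorname{dist}\big(-\nabla f(y^k)-\rho_k\nabla P(y^k),\,N_X(y^k)\big)\to0.$$

*Proof.* (a) The first inclusion holds because tangent vectors of $\Omega$ lie in $T_X(x)$ and satisfy the linearized constraints. Let $v\in T_\Omega(x)^\circ$. By [20, Theorem 6.11], there is a $C^1$ function $F$ with $\nabla F(x)=-v$ whose unique minimizer on $\Omega$ is $x$. Minimizers $y^k$ of $F+kP$ on $X\cap B(x,1)$ converge to $x$. For large $k$ they satisfy $-\nabla F(y^k)\in k\nabla P(y^k)+N_X(y^k)$, so $v\in N^P(x)$.

(b) Let $v^k=\rho_k\nabla P(y^k)+\omega^k\to v$, where $y^k\to x$ in $X$, $\rho_k\ge0$ and $\omega^k\in N_X(y^k)$. Put $\lambda^k=\rho_kh(y^k)$ and $\mu^k=\rho_kg(y^k)_+$. For large $k$, we have $\mu^k_j=0$ when $j\notin I_g(x)$. The product of each nonzero multiplier with its constraint value is positive. Let $\alpha_k$ be the minimum of $1/k$ and these products. Then $v^k\in K^+_\Omega(y^k,y^k,\alpha_k,1/k)$, and so $v\in K_\Omega(x)$.

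(c) Sufficiency is immediate. Conversely, write $v=-\nabla f(x)$ as a limit as in (b). If $\{\rho_k\}$ is unbounded, pass to a subsequence. Otherwise $v\in N_X(x)$, because $\nabla P(x)=0$, and the constant sequence $y^k=x$ works with any penalty parameters. $\square$

By (c), penalty regularity is the weakest condition under which a feasible limit of the quadratic penalty method is a KKT point for every objective function.

**Remark 4.3.** For convex $X$, a local error bound $\operatorname{dist}(y,\Omega)\le\kappa\sqrt{P(y)}$ on $X$ also implies penalty regularity. Let $y\in X\setminus\Omega$ be near $x$ and let $z$ be a nearest feasible point. Expanding the constraints at $y$ gives

$$\langle\nabla P(y),z-y\rangle\le-2P(y)+o(P(y))\le-P(y).$$

Also, $\langle\omega,z-y\rangle\le0$ for $\omega\in N_X(y)$. Hence $\rho\sqrt{P(y)}\le\kappa\|\rho\nabla P(y)+\omega\|$. The multipliers in the proof of (b) are then bounded, and one can pass to the limit. For $X=\mathbb R^n$, this boundedness is due to Andreani et al.; see the account in [16].

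The following theorem converts information about the penalty method into continuous steps.

**Theorem 4.4.** *Let $X$ be continuously regular, let $P:\mathbb R^n\to\mathbb R_+$ be any $C^1$ function, and put $S=\{x\in X:P(x)=0\}$. Then $N^P(x)^\circ\subset C_S(x)$ for every $x\in S$.*

*Proof.* Let $d\in N^P(x)^\circ$ and $\varepsilon>0$. For $y\in X$, the convex cone $\Gamma(y)=\mathbb R_+\nabla P(y)+N_X(y)$ has the polar

$$\Gamma(y)^\circ=\{w\in T_X(y):\langle\nabla P(y),w\rangle\le0\}.$$

There is $R>0$ such that $\langle v,d\rangle\le\varepsilon\|v\|$ for all $y\in Q:=X\cap B(x,R)$ and $v\in\Gamma(y)$. Otherwise, a limit of unit vectors would give $v\in N^P(x)$ with $\langle v,d\rangle\ge\varepsilon$.

For $y\in Q$, Moreau's decomposition gives $d=w+v$, where $w\in\Gamma(y)^\circ$, $v\in\operatorname{cl}\Gamma(y)$ and $\langle v,w\rangle=0$. Then $\|v\|^2=\langle v,d\rangle\le\varepsilon\|v\|$. Therefore

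$$\Gamma(y)^\circ\cap B(d,\varepsilon)\ne\emptyset\qquad(y\in Q). \tag{4.1}$$

Put $\delta=R/(1+\|d\|+2\varepsilon)$, and fix $t\in(0,\delta]$ and $\eta>0$. By compactness, there is $\kappa>0$ such that every $z\in Q$ with $P(z)\le2\kappa t$ satisfies $\operatorname{dist}(z,S)<\eta$. By (4.1), Lemma 3.6 applies to $X$ and $Q$ with

$$O(y)=\{w:\ \|w-d\|<2\varepsilon,\ \langle\nabla P(y),w\rangle<\kappa\}.$$

Let $E$ be the resulting map. Since $\nabla P$ is uniformly continuous on bounded sets, for $s=t/N$ with $N$ large we have

$$P(E(y,s))\le P(y)+2\kappa s\qquad(y\in Q).$$

Apply $E(\cdot,s)$ a total of $N$ times, starting from $y\in S\cap B(x,\delta)$. By the choice of $\delta$, the iterates remain in $Q$. The last one has the form $y+tw(y)$, where $w$ is continuous with values in $B(d,2\varepsilon)$. At this point $P\le2\kappa t$, so its distance to $S$ is less than $\eta$. $\square$

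We can now state the main result.

**Theorem 4.5.** *Let $X$ be continuously regular. Let $W$ be a relatively open subset of $\Omega$ whose points are all PAKKT regular or, more generally, penalty regular. Then $W$ is continuously regular and is an ENR.*

*In particular, if the condition holds at every feasible point, then $\Omega$ is locally contractible. If $\Omega$ is also compact, it has the homotopy type of a finite polyhedron.*

*Proof.* For $x\in W$, Proposition 4.2 and Theorem 4.4 give

$$T_\Omega(x)\subset T_\Omega(x)^{\circ\circ}=N^P(x)^\circ\subset C_\Omega(x).$$

Now apply Theorem 3.5. $\square$

**Remark 4.6.** The finiteness of the constraint system is not essential. In the setting of Theorem 4.4, the same proof shows that $S$ is an ENR whenever $N^P(x)\subset T_S(x)^\circ$ for all $x\in S$. One may take, for example, $P=\frac12\operatorname{dist}(G(\cdot),C)^2$ for a $C^1$ map $G$ and a closed convex cone $C$.

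```
AKKT regular ───┐
                ├─► PAKKT regular ─► penalty regular ─► Abadie
quasi-normal ───┘                          │
                                           ▼
                               Ω continuously regular ─► Ω is an ENR
```
FIGURE 1. Implications when $X$ is continuously regular and each condition is imposed at every feasible point.

The following examples, all with $X=\mathbb R^n$, mark the limits of Theorem 4.5.

**Example 4.7** (Abadie's condition and regularity do not suffice). Let $\psi(s)=e^{-1/s^2}\sin^2(\pi/s)$, with $\psi(0)=0$, and consider

$$x_2^2-\psi(x_1)^2=0,\qquad \pm x_2-2\psi(x_1)\le0,\qquad 0\le x_1\le1.$$

The set $\Omega$ consists of the graphs of $\pm\psi$ over $[0,1]$. Where $\psi>0$, only the equality is active, and its gradient is nonzero. Where $\psi=0$, we also have $\psi'=0$. There the tangent and linearized cones both equal the horizontal axis, or its inward half at the two ends.

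Thus Abadie's condition holds everywhere, and $\Omega$ is regular by (R1). However, every neighborhood of the origin contains a loop that is not contractible in $\Omega$. Hence $\Omega$ is not an ENR.

The related system $0\le x_1\le1$, $0\le x_2\le\psi(x_1)$ is quasi-normal everywhere. Indeed, the only positive dependence among active gradients involves the two bounds on $x_2$, which cannot be violated together. Its feasible set is an infinite chain of discs together with their limit point. So "ENR" in Theorem 4.5 cannot be replaced by "manifold with boundary" or by "triangulable".

**Example 4.8** (one point does not suffice). Let $\phi$ be a smooth function with zero set $\{0\}\cup\{1/k:k\ge1\}$, and consider

$$\phi(x_2)=0,\qquad\pm x_2-x_1^3\le0,\qquad -x_1\le0.$$

Here $K_\Omega(0)=\{v:v_1\le0\}$, and every admissible combination of gradients, at any point, lies in this half-plane. So the origin is AKKT regular. Nevertheless, $\Omega$ is a union of disjoint half-lines and is not locally connected at the origin.

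**Example 4.9** (no retraction satisfies (3.1)). In $\mathbb R^3$, consider

$$(x_3^2-x_2^4)^2+x_2^{10}\le x_1^{31},\qquad \pm x_2\le x_1^3,\qquad\pm x_3\le x_1^3,\qquad -x_1\le0.$$

The origin is AKKT regular by the argument of Example 4.8. At all other feasible points, MFCQ holds with $d=(1,0,0)$. Thus Theorem 4.5 applies.

For small $u>0$, the points $(u^{10/31},u,\pm u^2)$ are feasible and lie at distance $2u^2$ from each other. A feasible path joining them must cross the plane $x_3=0$. It cannot do so with $x_1\le2u^{10/31}$ and $x_2\ge u/2$, since this would require $(u/2)^8\le2^{31}u^{10}$. The path therefore has diameter at least $u/2$.

A map satisfying (3.1) near the origin would send the segment between the two points to a feasible path of diameter $O(u^2)$. Hence no such map exists. This set is not covered by [4] or [11], and it lacks the short feasible paths of amenable sets studied in [17].

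## 5. Critical point theory for problems with abstract set constraints

For $a<b$, write $\Omega^a=\{x\in\Omega:f(x)\le a\}$ and $\Omega_a^b=\{x\in\Omega:a\le f(x)\le b\}$. Given a constraint qualification, the *deformation theorem* is the following statement.

> **(D)** If $\Omega_a^b$ is compact and contains no KKT point, and the qualification holds on a neighborhood of $\Omega_a^b$ in $\Omega$, then $\Omega^a$ is a strong deformation retract of $\Omega^b$.

This is the first basic theorem of Morse theory; see [15], and [6] for a recent nonsmooth version. We now characterize the abstract sets over which it holds.

**Theorem 5.1.** *For a closed regular set $X$, the following are equivalent.*

(i) *$X$ is continuously regular.*

(ii) *(D) holds under penalty regularity for all $C^1$ functions $f,h,g$.*

(iii) *(D) holds under PAKKT regularity for all $C^1$ functions $f,h,g$.*

(iv) *(D) holds under MFCQ for all problems with linear $f$, affine $g$ and no equalities.*

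*Proof.* (i) ⇒ (ii). By Theorem 4.5, an open neighborhood $W$ of $\Omega_a^b$ in $\Omega$ is continuously regular. By Proposition 4.2(a), $-\nabla f(y)\notin T_W(y)^\circ$ for $y\in\Omega_a^b$. We may thus apply Lemma 3.6 with $Q=\Omega_a^b$ and $O(y)=\{w:\langle\nabla f(y),w\rangle<-2\}$. After decreasing $s_0$, we have

$$f(E(y,s))\le f(y)-s\qquad(y\in Q,\ 0\le s\le s_0). \tag{5.1}$$

Define $\Phi(y,\tau)=E(y,\tau\min\{s_0,f(y)-a\})$ on $\Omega_a^b$, and $\Phi(y,\tau)=y$ on $\Omega^a$. This is a deformation of $\Omega^b$ that fixes $\Omega^a$. For $c\le b$, the map $\Phi(\cdot,1)$ sends $\Omega^c$ into $\Omega^{\max\{a,c-s_0\}}$. Finitely many repetitions prove (D).

(ii) ⇒ (iii) ⇒ (iv). This follows from the implications between the qualifications.

(iv) ⇒ (i). Let $x\in X$, let $d\in T_X(x)$ be a unit vector, and let $\varepsilon\in(0,1)$. Put $\ell=\langle d,\cdot\rangle$. Choose a polyhedral convex cone $C$ and $\kappa\in(0,1]$ with

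$$B(d,\kappa)\subset C\subset\{v:\ \|v-\ell(v)d\|\le\varepsilon\ell(v)\}.$$

In particular, $\|v\|\le2\ell(v)$ on $C$. By (R1), there is $R>0$ such that $T_X(z)$ meets $\operatorname{int}C$ for all $z\in X\cap B(x,R)$.

For $u\in\mathbb R^n$ and $\ell(u)<c<c'$, consider

$$Y=\{z\in X\cap(u+C):\ell(z)\le c'\},\qquad A=\{z\in Y:\ell(z)\ge c\}. \tag{5.2}$$

If $Y\subset B(x,R)$, then $A$ is a strong deformation retract of $Y$. To see this, consider the minimization of $-\ell$ over $Y$. At a point $z\in Y$ with $\ell(z)\le c$, the constraint $\ell\le c'$ is inactive. A vector of $T_X(z)\cap\operatorname{int}C$ then verifies MFCQ. It is also a descent direction in the linearized cone, so $z$ is not a KKT point. Thus (iv) applies with $a=-c$ and $b=-\ell(u)$.

We now glue deformations of this kind along a fine grid. Put $\delta=R/4$ and $Q=X\cap B(x,\delta)$, and fix $t\in(0,\delta]$. Let

$$J=2^n,\qquad \nu=\frac{\varepsilon t}{10J},\qquad\varrho=\frac{\kappa\nu}{\sqrt n}.$$

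For $\xi\in\varrho\mathbb Z^n$, choose a continuous function $\theta_\xi:\mathbb R^n\to[0,1]$ that equals one on $\xi+[-\varrho/2,\varrho/2]^n$ and has compact support in $\xi+(-\varrho,\varrho)^n$. We keep only the finitely many $\xi$ for which this support meets $Q$. Assign to $\xi$ a color $j(\xi)\in\{1,\dots,J\}$ according to the parities of the coordinates of $\xi/\varrho$. If $\xi\ne\xi'$ and their supports meet, then their colors differ and $\|\xi-\xi'\|\le\kappa\nu$.

Let $Y_\xi$ and $A_\xi$ be the sets (5.2) for

$$u_\xi=\xi-j(\xi)\nu d,\qquad c_\xi=\ell(\xi)+t-j(\xi)\nu,\qquad c'_\xi=\ell(\xi)+t+j(\xi)\nu.$$

Every $z\in Y_\xi$ satisfies $\|z-x\|\le2(t+2J\nu)+(J+1)\nu+\delta\le R$. Hence there is a strong deformation retraction $D_\xi:Y_\xi\times[0,1]\to Y_\xi$ onto $A_\xi$.

Since $B(d,\kappa)\subset C$, we have $Q\cap\operatorname{supp}\theta_\xi\subset Y_\xi$. If the supports of $\theta_\xi$ and $\theta_{\xi'}$ meet and $j(\xi')<j(\xi)$, then

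$$u_{\xi'}-u_\xi=(\xi'-\xi)+(j(\xi)-j(\xi'))\nu d\in C,\qquad c_\xi\le c_{\xi'},\qquad c'_{\xi'}\le c'_\xi.$$

Consequently,

$$Y_{\xi'}\subset Y_\xi,\qquad A_{\xi'}\subset A_\xi. \tag{5.3}$$

For $y\in Q$, put $z_0(y)=y$. For $j=1,\dots,J$, put $z_j(y)=D_\xi(z_{j-1}(y),\theta_\xi(y))$ if $y\in\operatorname{supp}\theta_\xi$ for some $\xi$ of color $j$, and $z_j(y)=z_{j-1}(y)$ otherwise. By (5.3), these maps are well defined. They are continuous because supports of one color are disjoint and $D_\xi(\cdot,0)$ is the identity.

Given $y\in Q$, some $\xi$ has $\theta_\xi(y)=1$. At stage $j(\xi)$ the point enters $A_\xi$, and by (5.3) the later stages leave it fixed. Thus $v=z_J(y)-u_\xi$ lies in $C$ and satisfies $t\le\ell(v)\le t+2J\nu$. It follows that

$$\|z_J(y)-y-td\|\le\varepsilon(t+2J\nu)+2J\nu+(J+1)\nu\le2\varepsilon t.$$

The continuous map $w(y)=(z_J(y)-y)/t$ takes values in $B(d,2\varepsilon)$, and $y+tw(y)\in X$. Hence $d\in C_X(x)$. Since $C_X(x)$ is a cone containing $0$, this proves (i). $\square$

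Theorem 4.5 also supplies the topological hypothesis of two classical arguments. For $A\subset\Omega$, let $\operatorname{cat}_\Omega A$ be the least number of open subsets of $\Omega$, each contractible in $\Omega$, that cover $A$. Let $\chi$ denote the Euler characteristic.

**Theorem 5.2.** *Let $X$ be continuously regular and let $\Omega$ be nonempty and compact. Suppose that every feasible point is PAKKT regular or, more generally, penalty regular.*

(a) *Every $C^1$ objective function has at least $\operatorname{cat}_\Omega\Omega$ KKT points.*

(b) *If $\chi(\Omega)\neq0$, then for every continuous $F:\mathbb R^n\to\mathbb R^n$ the variational inequality $-F(x)\in N_\Omega(x)$ has a solution with multipliers, that is, a point $x\in\Omega$ with $-F(x)\in K_\Omega(x)$.*

*Proof.* (a) We may assume that there are finitely many KKT points. By Theorem 4.5, $\Omega$ is locally contractible, so the nondecreasing function $\phi(c)=\operatorname{cat}_\Omega\Omega^c$ is finite. Suppose that there are $k\ge0$ KKT points at the level $c$. Cover them by $k$ open sets contractible in $\Omega$, with union $V$.

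For small $\sigma>0$, the compact set $Q_0=\Omega_{c-\sigma}^{c+\sigma}\setminus V$ has a compact neighborhood $Q$ in $\Omega$ without KKT points. Take $E$ on $Q$ as in (5.1). Let $\theta:\Omega\to[0,1]$ be continuous, equal to one on $Q_0$, and supported in the interior of $Q$ relative to $\Omega$.

The map $y\mapsto E(y,\theta(y)s_0)$, extended by the identity outside $Q$, is homotopic to the identity of $\Omega$. With $\sigma'=\min\{\sigma,s_0/2\}$, it sends $\Omega^{c+\sigma'}\setminus V$ into $\Omega^{c-\sigma'}$. Under such a map, the preimage of an open set contractible in $\Omega$ is again open and contractible in $\Omega$. Hence

$$\phi(c+\sigma')\le\phi(c-\sigma')+k.$$

So $\phi$ is locally constant away from the KKT values, and each jump is at most the number of KKT points at that level. Summing the jumps proves (a).

(b) Suppose that there is no such point. Since $K_\Omega(y)=T_\Omega(y)^\circ$, Lemma 3.6 applies with $Q=\Omega$ and $O(y)=\{w:\langle F(y),w\rangle<0\}$. The map $E(\cdot,s_0)$ is homotopic to the identity. It has no fixed point, because $0\notin O(y)$. The Lefschetz theorem on the compact ENR $\Omega$ then gives $\chi(\Omega)=0$, a contradiction. $\square$

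**Example 5.3.** Statement (D) and both parts of Theorem 5.2 fail under Abadie's condition, even when $X=\mathbb R^2$ and $\Omega$ is regular. In Example 4.7, the objective $f=x_1$ has the origin as its only KKT point, although $\Omega$ is not contractible. Thus the conclusion of Theorem 5.2(a) fails.

For the other two statements, consider

$$(x_1^2+x_2^2)^2-4x_2^2=0,\qquad\pm x_2-x_1^2-x_2^2\le0.$$

The feasible set consists of two unit circles tangent at the origin, a familiar example in equilibrium theory (compare [4]). Away from the origin, only the equality is active, and its gradient is nonzero. At the origin, the tangent and linearized cones both equal the horizontal axis. Hence Abadie's condition holds everywhere, and $\Omega$ is regular by (R1).

The KKT points of $f=x_1$ are the four points $(\pm1,\pm1)$. Yet $\Omega^{-1/2}$ has two components and $\Omega^{1/2}$ is connected, so (D) fails. Furthermore, $\chi(\Omega)=-1$, while $(1-|x_2|,\ x_1\operatorname{sgn}x_2)$ is a continuous unit vector field tangent to both circles. Any continuous extension $F$ of this field violates the conclusion of Theorem 5.2(b).

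By Theorem 5.1, this regular set is not continuously regular. Used as an abstract set, it shows that Assumption A alone does not give the deformation theorem.

## 6. Conclusions

We have shown that constraint qualifications introduced to prove the convergence of algorithms have strong topological consequences. Over a continuously regular abstract set, and with merely $C^1$ data, PAKKT regularity or penalty regularity at every feasible point makes the feasible set a Euclidean neighborhood retract. Neither Abadie's condition at every point nor AKKT regularity at a single point gives even local contractibility.

Continuous regularity passes from $X$ to $\Omega$ under these qualifications. Among closed regular abstract sets, it is necessary and sufficient for the deformation theorem.

Two questions remain. We have not determined which continuously regular sets admit a penalty regular description with $X=\mathbb R^n$. Also, the proof of Theorem 3.5 is an induction on the dimension, so an infinite-dimensional version would require a different argument.
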